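# The Sampling Cost of Unbiased Bellman Estimation in Average Risk-aware MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Q-learning in average risk-aware Markov decision processes converges when it is given an unbiased estimator of the Bellman operator whose variance grows at most quadratically. The multi-level Monte Carlo (MLMC) estimator known to have this property draws infinitely many samples in expectation. We ask whether any estimator can have it at bounded expected cost. For optimized certainty equivalents and spectral risk measures, the answer is yes at almost every transition law, and at every law for CVaR and mean-CVaR. For every nonlinear shortfall risk with bounded slopes, including the expectile, the answer is no: an estimator can succeed at only countably many laws with three or more successors. For smooth shortfall losses, the optimal cost on value functions of size $R$ is $\Theta(\log R)$. We also determine, up to universal constants, the full trade-off between variance and cost near a kink. Standard MLMC misses it by a logarithmic factor.

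## 1 Introduction

Average risk-aware Markov decision processes (MDPs) replace the conditional expectation in the average cost criterion by a risk measure (Shen et al., 2013). Their Bellman operator is nonlinear in the transition law, so its empirical version is biased. Wang and Delage (2025) prove that relative Q-learning converges when this bias is removed and the variance is at most quadratic in the Q-factors. They meet both requirements with MLMC for utility-based shortfall risk (UBSR), optimized certainty equivalents (OCE) and spectral risk measures.

Their proof needs a geometric parameter $r<1/2$, which makes the expected sample size infinite, and their experiments suggest that some $r\in(1/2,3/4)$ may suffice. We ask the underlying question: *which of these risk measures admit an estimator, of any design, that meets both requirements at bounded expected cost?*

Randomized debiasing (McLeish, 2011; Rhee and Glynn, 2015) gives finite cost and variance for functions of a mean with a Hölder derivative (Blanchet and Glynn, 2015). Wang S. et al. (2023) obtain both for KL-robust MDPs, whereas the robust Q-learning guarantees of Liu et al. (2022) and Wang Y. et al. (2023) have infinite expected cost. Without smoothness, existing methods accept a bias (Levy et al., 2020), control only moments of order below two (Syed and Wang, 2023), or change the risk measure (Ruszczyński and Zhang, 2026).

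The closest negative results link unbiasedness to differentiability (Ibragimov and Has'minskii, 1981; Hirano and Porter, 2012). The sequential Cramér–Rao inequality of Wolfowitz (1947) bounds a first derivative, so it does not measure the cost of approaching a kink. Nacu and Peres (2005) and Holtz et al. (2011) relate smoothness to sample size for estimators with values in $\{0,1\}$. These results do not decide our question, because the variance constant is allowed to depend on the MDP. Our contributions are the following.

1. **Classification:** We answer the question for all three families. Kinks that stay fixed as the value function varies, as for CVaR, can be handled at bounded cost. Kinks that move with it, as for the expectile, cannot.
2. **Lower bounds:** We prove an information inequality for second differences. It applies to every randomized sequential procedure.
3. **Estimators:** We construct a procedure that attains this inequality at a kink. It gives the optimal cost for smooth UBSR and the critical smoothness exponent for risk spectra, with constants independent of the number of states.

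Section 2 sets up the problem. Section 3 treats a single kink, Section 4 treats the three families, and Section 5 concludes. The pseudo-code and proofs are in the appendices.

## 2 Preliminaries

*Notations:* Let $\mathcal X$ be a finite set with $|\mathcal X|\ge2$, and let $\mathscr P(\mathcal X)$ be its probability simplex. "Almost every" refers to Lebesgue measure on the simplex. For $v\in\mathbb R^{\mathcal X}$, write $\underline v=\min v$, $\overline v=\max v$ and $\|v\|_{sp}=\overline v-\underline v$. The positive constants $c,C$ may change from line to line and never depend on $v$.

### 2.1 Risk Maps

Let $\rho_p(v)$ be the risk of $v(X)$ when $X\sim p$. We consider three families.

- **UBSR:** $\rho_p(v)$ is the root $m$ of $\mathbb E_p[\ell(v(X)-m)]=0$. The expectile has $\ell(z)=\tau z^+-(1-\tau)z^-$, with $\tau\in(1/2,1)$.
- **OCE:** $\rho_p(v)=\min_\xi\{\xi+\mathbb E_p[\ell(v(X)-\xi)]\}$, where $1\in\partial\ell(0)$.
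- **Spectral:** $\rho_p(v)=\int_0^1\phi(u)F^{-1}(u)\,du$, where $F^{-1}$ is the quantile function of $v(X)$. CVaR and mean-CVaR have a spectrum $\phi$ with one step.

**Assumption 2.1.** The loss $\ell$ is convex with $\ell(0)=0$, and its limiting slopes at $-\infty$ and $+\infty$ satisfy $0<\underline\lambda\le\overline\lambda<\infty$. The spectrum $\phi$ is nonnegative, nondecreasing and bounded, and has integral one.

This assumption holds throughout. Let $\Phi(t)=\int_0^t\phi$ and $w_\xi=\ell'_+(v-\xi)-1\in\mathbb R^{\mathcal X}$. Spectral and OCE risks can be written, respectively, as

$$\rho_p(v)=\overline v-\int_{\underline v}^{\overline v}\Phi\big(p(v\le z)\big)\,dz, \tag{1}$$

$$\rho_p(v)=\underline v+p\cdot\ell(v-\underline v)-\int_{\underline v}^{\overline v}(p\cdot w_\xi)^+\,d\xi . \tag{2}$$

Formula (2) holds because the convex OCE objective has derivative $-p\cdot w_\xi$ almost everywhere and a minimizer in $[\underline v,\overline v]$. These formulas, and the slope bounds for UBSR, give

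$$|\rho_p(v)|\le\|v\|_\infty,\qquad |\rho_p(v)-\rho_q(v)|\le C\|v\|_{sp}\|p-q\|_1. \tag{3}$$

### 2.2 Unbiased Bellman Estimators

The Bellman operator of an MDP with kernel $P$ is
$$\mathcal H(Q)(x,a)=c(x,a)+\rho_{P(\cdot|x,a)}\big(\min_{a'}Q(\cdot,a')\big).$$
Given an estimator $\hat{\mathcal H}$, Q-learning iterates

$$Q_{n+1}=Q_n+\gamma(n)\big(\hat{\mathcal H}(Q_n)-f(Q_n)-Q_n\big). \tag{4}$$

**Theorem 2.2** (Wang and Delage, 2025, Sections 4.1–4.2). *Suppose that:*

1. *every stationary policy induces an irreducible chain, and some state has positive probability under every $P(\cdot|x,a)$;*
2. *$\inf\phi>0$ in the spectral case;*
3. *$f$ is Lipschitz, homogeneous and commutes with adding constants, $\sum\gamma(n)=\infty$, and $\sum\gamma(n)^2<\infty$.*

*If $\hat{\mathcal H}(Q)$ is unbiased and its entries have variance at most $C(1+\|Q\|_\infty^2)$ for all $Q$, then (4) converges almost surely to a solution of $Q=\mathcal H(Q)-f(Q)$.*

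A *procedure* $(N,T)$ observes i.i.d. samples $X_1,X_2,\ldots\sim p$ and may use independent randomness. It stops at a stopping time $N\ge1$ and outputs a number $T$ computed from what it has seen. An *estimator* of $\rho$ is a family of procedures $(N_v,T_v)$, not depending on $p$, such that $N_v<\infty$ almost surely and $\mathbb E_pT_v=\rho_p(v)$ for all $p$ and $v$.

**Definition 2.3.** An estimator is *affordable at $p$* if
$$\sup_v\mathbb E_pN_v<\infty\qquad\text{and}\qquad \sup_v\frac{\operatorname{Var}_p(T_v)}{1+\|v\|_\infty^2}<\infty .$$
It is *uniformly affordable* if both suprema are bounded in $p$.

Affordability at each row of $P$ is exactly the estimator hypothesis of Theorem 2.2 together with bounded expected cost. By (3), the variance may be replaced by the second moment.

MLMC draws a level $K=k\ge0$ with probability $\pi_k=r(1-r)^k$ and then takes $2^{K+1}$ samples. Let $\hat p$ be their empirical law, and let $\hat p^E,\hat p^O$ be the empirical laws of the two halves. The output is

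$$T=F_0(\delta_{X_1})+\frac{\Delta_K}{\pi_K},\qquad \Delta_k=F_{k+1}(\hat p)-\tfrac12\big(F_k(\hat p^E)+F_k(\hat p^O)\big). \tag{5}$$

*Standard MLMC* uses $F_k(q)=\rho_q(v)$. More generally, suppose that $\sum_k\sup_q|F_k(q)-\rho_q(v)|<\infty$. Then (3) gives $\sum_k\mathbb E_p|\Delta_k|<\infty$, and telescoping shows that (5) is unbiased. Its expected cost is $2r/(2r-1)$ for $r>1/2$ and is infinite otherwise. Its correction term has second moment $\sum_k\mathbb E_p\Delta_k^2/\pi_k$.

## 3 The Cost of a Kink

We first bound second differences of any unbiasedly estimable function. We then show that the bound is attained for the absolute value of a mean.

### 3.1 An Information Inequality

Let $p$ have full support. Let $d\in\mathbb R^{\mathcal X}$ satisfy $\sum_xd_x=0$ and $|d_x|\le p_x$, and put $p_h=p+hd$ for $|h|<1$.

**Theorem 3.1.** *Let $(N,T)$ stop almost surely, with $T$ integrable, under every $p_h$. Define*
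$$g(h)=\tfrac12\big(\mathbb E_{p_h}T+\mathbb E_{p_{-h}}T\big),\qquad M(h)=\max\big\{\mathbb E_{p_h}T^2,\ \mathbb E_{p_{-h}}T^2\big\}.$$
*There is a universal constant $C$ such that, for every $\kappa\in[0,1]$,*
$$\int_0^1\frac{\big(g(h)-g(\kappa h)\big)^2}{M(h)+M(\kappa h)}\,\frac{dh}{h^3}\le C\,\mathbb E_pN .$$
*The integrand is read as zero when its denominator is zero or infinite.*

The left side is a weighted Marcinkiewicz square function. The contributions of all scales add up, and they are all charged to the cost at the single law $p$.

### 3.2 An Optimal Estimator of the Absolute Mean

Consider estimating $|\mu|$ from i.i.d. samples in $[-1,1]$ with mean $\mu$. Fix a nonincreasing function $V:(0,1]\to[1,\infty)$, which specifies the second moment allowed at each distance from the kink. Define
$$W(\delta)=1+\int_\delta^1\frac{dh}{hV(h)},\qquad 0\le\delta\le1 .$$

**Theorem 3.2.** *The following hold with universal constants.*

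1. *Suppose a procedure is unbiased for $|\mu|$ on $\{-1,1\}$-valued samples, with $\mathbb E_\mu T^2\le V(|\mu|)$ for all $\mu\ne0$. Then $\mathbb E_\mu N\ge cW(|\mu|)$ for every $\mu$, including $\mu=0$.*
2. *Algorithm 1 is unbiased for $|\mu|$ under every law on $[-1,1]$, and $\mathbb EN\le CW(|\mu|)$. It satisfies $\mathbb ET^2\le CV(|\mu|)$ if $\mu\ne0$, and $\mathbb ET^2\le C$ if $\mu=0$.*

Thus one procedure is optimal at all distances simultaneously. With $V\equiv1$, bounded variance costs $\Theta(\log(1/|\mu|))$ samples as $\mu\to0$. Bounded cost is possible exactly when $\int_0^1dh/(hV(h))<\infty$. In that case the variance is finite everywhere, *including at the kink*, although it is unbounded nearby.

Algorithm 1 combines randomized debiasing with sequential tests of the kind introduced by Wald (1947). Adapting the sample size to the distance from a threshold also appears in nested simulation (Giles and Haji-Ali, 2019).

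**Remark 3.3.** No choice of level probabilities makes standard MLMC optimal. Take $\pm1$ samples with $|\mu|\le\min\{1/2,2^{-k/2}\}$. By the Berry–Esseen theorem, the two half-sample means have opposite signs and modulus at least $2^{-k/2}$ with probability at least $c$. Hence $\mathbb E\Delta_k^2\ge c2^{-k}$, and Cauchy–Schwarz gives
$$\Big(\sum_k2^k\pi_k\Big)\Big(\sum_k\mathbb E\Delta_k^2/\pi_k\Big)\ge c\log^2(1/|\mu|).$$
In particular, at $\mu=0$ either its cost or its variance is infinite.

## 4 Bellman Estimators with Finite Cost

We now treat the three families and return to Q-learning.

### 4.1 UBSR Measures

The expectile has a kink where $\rho_p(v)$ crosses an intermediate value of $v$. As $v$ varies, these kinks pass through every law with at least three support points. Every nonlinear UBSR inherits the difficulty, because it approaches an expectile at large scales.

**Theorem 4.1.** *Let $\rho$ be a UBSR measure with a nonlinear loss.*

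1. *Every estimator is affordable at only countably many laws with at least three support points.*
2. *For the expectile, this remains true if the cost requirement is weakened to $\mathbb E_pN_v<\infty$ for each $v$.*
3. *For every countable set of laws, some estimator is affordable at all of them.*

For UBSR, therefore, no $r>1/2$ and no replacement for MLMC is affordable on a generic MDP. The next theorem shows how much the cost must grow. Let $\zeta$ be independent of $X$, with law $\ell''/(\overline\lambda-\underline\lambda)$, where $\ell''$ is the second derivative as a measure.

**Theorem 4.2.** *Let $\rho$ be a UBSR measure with a nonlinear loss.*

1. *There is an estimator such that, for all $p$ and all nonconstant $v$,*
$$\operatorname{Var}_p(T_v)\le C\|v\|_{sp}^2,\qquad \mathbb E_pN_v\le C\Big(1+\mathbb E_p\log^+\frac{\|v\|_{sp}}{|v(X)-\zeta-\rho_p(v)|}\Big).$$
*If $\ell'$ is Lipschitz, then $\mathbb E_pN_v\le C\log(2+\|v\|_{sp})$. The constants depend only on $\ell$.*
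2. *Let $|\mathcal X|\ge3$ and let $p$ have full support. Suppose an estimator satisfies $\operatorname{Var}_q(T_v)\le C(1+\|v\|_\infty^2)$ for all $v$ and all $q$ near $p$. Then $\sup_{\|v\|_\infty\le R}\mathbb E_pN_v\ge c\log R$ for all large $R$.*

### 4.2 OCE and Spectral Risk Measures

The kinks of CVaR at level $\alpha$ lie on the hyperplanes $p(S)=\alpha$, $S\subset\mathcal X$, which do not depend on $v$. We exploit this by breaking near-ties in a fixed order. The device goes back to Hodges' superefficient estimator (Le Cam, 1953) and to Cover (1973).

Let $E_1,E_2,\ldots$ be finitely or countably many closed sets of laws such that

$$\rho_q(v)=b_j(v)\cdot q\quad\text{for } q\in E_j,\qquad \sup_j\|b_j(v)\|_\infty\le C\|v\|_\infty . \tag{6}$$

*Rounded MLMC* is (5) with $F_k(q)=b_j(v)\cdot q$, where $j$ is the smallest index $j\le k$ such that $q$ is within $\ell_1$-distance $2^{-k/4}$ of $E_j$. If there is no such index, $F_k(q)=\rho_q(v)$.

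**Theorem 4.3.**

1. *For a spectral risk measure, standard MLMC with any $r\in(1/2,3/4)$ is affordable at almost every law.*
2. *For an OCE, the same holds for $r\in(1/2,\,1-2^{-1-\theta})$, where $\theta=1/(9|\mathcal X|)$.*
3. *Suppose that $\phi$ is a step function, or that the OCE loss is piecewise linear, with finitely many pieces. Then rounded MLMC with any $r\in(1/2,1)$ is affordable at every law.*
4. *If the jumps of $\phi$ are dense in $(0,1)$, every estimator is affordable only on a meagre set. Hence "almost every" cannot be improved to "every" in general.*

Theorems 4.1 and 4.3 reverse a familiar ordering. For learning based on scoring functions, the expectile is easier than CVaR because it is elicitable (Luo and Delage, 2026). For unbiased Bellman estimation, it is the harder one.

Constants that do not depend on the MDP require some smoothness, but much less than Hölder continuity.

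**Theorem 4.4.** *Let $\rho$ be spectral, and let $d\phi$ be the Stieltjes measure of $\phi$ on $(0,1)$.*

1. *If $\sup_{t\in[0,1]}\int\sqrt{\log(\mathrm e/|t-u|)}\,d\phi(u)<\infty$, there is a uniformly affordable estimator, with constants independent of $\mathcal X$.*
2. *If there is a uniformly affordable estimator, then $\int_0(\phi(t+h)-\phi(t-h))^2\,dh/h$ converges at zero for every $t\in(0,1)$.*

*Consequently, a modulus of continuity $O(\log^{-\beta}(1/h))$ for $\phi$ guarantees uniform affordability if and only if $\beta>1/2$.*

### 4.3 Consequences for Q-learning

Substituting these estimators into Theorem 2.2 gives the following.

**Corollary 4.5.** *Under conditions 1–3 of Theorem 2.2, iteration (4) can be run so that it converges almost surely, with the following expected cost per state-action pair and iteration.*

| Risk measure | Kernels | Expected samples given $Q_n$ |
|---|---|---|
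| Mean-CVaR, piecewise linear OCE | all | $2r/(2r-1)$, for any $r\in(1/2,1)$ |
| Any OCE or spectral measure | almost all | $2r/(2r-1)$, with $r$ as in Theorem 4.3 |
| UBSR with Lipschitz $\ell'$ | all | $O(\log(2+\lVert Q_n\rVert_\infty))$ |

The last cost is almost surely bounded along each run, since $Q_n$ converges. Theorem 4.1 concerns the hypothesis of Theorem 2.2. It does not say that Q-learning diverges when that hypothesis fails.

## 5 Conclusion and Future Research

Unbiased Bellman estimation with quadratic variance and bounded cost is generically possible for OCE and spectral risk measures, and generically impossible for nonlinear UBSR. The obstruction is logarithmic, and sequential tests attain its order.

Three questions remain. The two conditions in Theorem 4.4 identify the critical exponent but do not characterize individual spectra. The sharp constant in Theorem 3.2 is unknown. Finally, we have not tested the estimators numerically, and their effect on finite-time learning rates deserves study.

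# Appendices

## A Algorithm Pseudo-code

**Algorithm 1** (Unbiased estimation of $|\mu|$). Replace each sample by a random $\pm1$ variable $Y_i$ whose conditional mean is that sample. Set $h_k=2^{-k}$ and $V_1=1$. For $k\ge2$, set
$$V_k=\min\{2V_{k-1},V(h_k)\},\qquad \pi_k=h_k^2/V_k,\qquad a_k=1+\log(kV_k).$$
Every call to the following subroutines uses fresh samples.

- $\mathrm{Test}(k,\pm)$ sums the terms $\pm Y_i-2h_k$ until the sum is at least $a_k/h_k$ (return 1) or at most $-1/h_k$ (return 0).
- $\mathrm{Sign}(k)$ returns $\mathrm{Test}(k,+)-\mathrm{Test}(k,-)$, with $\mathrm{Sign}(1)=0$.

The main routine is:

1. Choose $K=k\ge2$ with probability $\pi_k$. With the remaining probability, draw one sample and return 0.
2. Compute $D_K=\mathrm{Sign}(K)-\mathrm{Sign}(K-1)$. If $D_K=0$, return 0.
3. Return $D_K\bar Y/\pi_K$, where $\bar Y$ is the mean of $4^K$ fresh samples.

Since $\mu^+=(|\mu|+\mu)/2$, one extra sample gives a procedure for $\mu^+$ with the same bounds.

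## B Proofs

### B.1 Proof of Theorem 3.1

All expectations are under $p$. The variables $s_i=d(X_i)/p(X_i)$ are centered and bounded by one. Let
$$L_n^\pm=\prod_{i\le n}(1\pm hs_i),\qquad A_n=A_n^h=\frac{L_n^++L_n^-}2,\qquad B_n=\frac{L_n^+-L_n^-}2.$$
These are martingales, with $A_0=1$, $B_0=0$ and
$$A_{n+1}=A_n+hs_{n+1}B_n,\qquad B_{n+1}=B_n+hs_{n+1}A_n .$$
Put $\eta(h)=\mathbb E\min\{h^4N^2,1\}$. We claim that

$$\mathbb E\big(\sqrt{A_N}-1\big)^2\le C\eta(h). \tag{7}$$

Let $\sigma$ be the minimum of $N$, $\lfloor h^{-2}\rfloor$ and the first $n$ with $A_n>2$. The quadratic variation of $B$ up to $\sigma$ is at most $4h^2\sigma$. The inequality $\mathbb E\max_{n\le\sigma}B_n^4\le C\,\mathbb E[B]_\sigma^2$ (Burkholder, 1973) and Cauchy–Schwarz give
$$\mathbb E(A_\sigma-1)^2\le h^2\,\mathbb E\Big[\sigma\max_{n\le\sigma}B_n^2\Big]\le Ch^4\,\mathbb E\sigma^2\le C\eta(h).$$

We have $(\sqrt a-1)^2\le\min\{(a-1)^2,a+1\}$ for $a\ge0$. Optional stopping for the nonnegative martingale $A$ therefore yields
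$$\mathbb E\big(\sqrt{A_N}-1\big)^2\le\mathbb E[(A_\sigma-1)^2;\sigma=N]+\mathbb E[A_\sigma+1;\sigma<N].$$
On $\{\sigma<N\}$, either $A_\sigma>2$ or $N>h^{-2}$. On this event, $A_\sigma+1\le3(A_\sigma-1)^2+3\cdot\mathbf 1\{N>h^{-2}\}$. This proves (7).

A change of measure gives $g(h)=\mathbb E[TA_N^h]$ and $\mathbb E[T^2A_N^h]\le M(h)$. By Cauchy–Schwarz, (7) and the monotonicity of $\eta$,
$$\big(g(h)-g(\kappa h)\big)^2\le\mathbb E\Big[T^2\Big(\sqrt{A_N^h}+\sqrt{A_N^{\kappa h}}\Big)^2\Big]\,\mathbb E\Big(\sqrt{A_N^h}-\sqrt{A_N^{\kappa h}}\Big)^2\le C\big(M(h)+M(\kappa h)\big)\eta(h).$$
The theorem follows from $\int_0^\infty\min\{h^4N^2,1\}h^{-3}dh=N$. ∎

### B.2 Proof of Theorem 3.2

Write $\delta=|\mu|$.

**Lower bound.** Since $N\ge1$ and $V\ge1$, we may assume $\delta<1/8$. Take $d(\pm1)=\pm1/4$, so that $p_h$ has mean $\mu+h/2$, and take $\kappa=1/2$. For $h>8\delta$ we have $g(h)-g(h/2)=h/4$, and the four means involved have modulus at least $h/8$. Theorem 3.1 gives
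$$C\,\mathbb E_\mu N\ge\int_{8\delta}^1\frac{dh}{hV(h/8)}=\int_\delta^{1/8}\frac{dh}{hV(h)}\ge W(\delta)-1-\log8 .$$
Using $N\ge1$ again proves part 1.

**The tests.** Consider a test with parameters $h=h_k\le1/4$ and $a=a_k\ge1$, whose input has mean $m$. Let $S_n$ be its running sum and $\tau$ its length. Then:

- (a) If $m\le h$, it returns 1 with probability at most $\mathrm e^{-2a(2h-m)/h}$, and $\mathbb E\tau\le C/(h(2h-m))$.
- (b) If $m\ge4h$, it returns 0 with probability at most $\mathrm e^{-m/h}$, and $\mathbb E\tau\le Ca/(hm)$.
- (c) In all cases, $\mathbb E\tau\le Ca^2/h^2$.

Indeed, Hoeffding's lemma makes $\mathrm e^{2(2h-m)S_n}$ a supermartingale in case (a), and $\mathrm e^{-mS_n}$ a supermartingale in case (b). This gives the probabilities, and Wald's identity gives the lengths. For (c), the steps have modulus in $[1/2,3/2]$. Up to time $\tau$, the process $(S_n+1/h)^2-n/4$ is a submartingale if the drift is nonnegative, and $(a/h-S_n)^2-n/4$ is one otherwise. Optional stopping gives (c).

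**The levels.** Call $k\ge2$ *coarse* if $h_k\ge\delta$, and *fine* otherwise. Put $x_k=\delta/h_k$. The sequence $V_k$ is nondecreasing, and $1/V_k\le1/(2V_{k-1})+1/V(h_k)$. Summing and comparing with the integral defining $W$ gives

$$\sum_{k\text{ coarse}}1/V_k\le CW(\delta). \tag{8}$$

For fine $k$, iterating $V_j\le2V_{j-1}$ from the last coarse level, or from level 1 if there is none, gives $V_k\le2x_kV(\delta)$.

At a coarse level, (a) shows that $\mathrm{Sign}(k)\ne0$ with probability at most $2(kV_k)^{-2}$. If $x_k\ge4$, then (a) and (b) show that $\mathrm{Sign}(k)\ne\operatorname{sgn}\mu$ with probability at most $2\mathrm e^{-x_k}$. Hence

$$\mathbb P(D_k\ne0)\le\begin{cases}C(kV_k)^{-2},&k\text{ coarse},\\ C\mathrm e^{-x_k/2},&k\text{ fine}.\end{cases} \tag{9}$$

**Second moment and mean.** At level $k$, $\mathbb E\bar Y^2\le\delta^2+h_k^2$. Since $x_k$ doubles at each level,
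$$\mathbb ET^2\le4\sum_kV_k(1+x_k^2)\,\mathbb P(D_k\ne0)\le C\sum_{\text{coarse}}k^{-2}+CV(\delta)\sum_{\text{fine}}x_k^3\mathrm e^{-x_k/2}\le CV(\delta).$$
If $\delta=0$, there are no fine levels and the bound is $C$. In particular $T$ is integrable, and telescoping gives $\mathbb ET=\mu\lim_k\mathbb E\,\mathrm{Sign}(k)=|\mu|$.

**Cost.** Step 3 costs $\sum_k\mathbb P(D_k\ne0)/V_k\le CW(\delta)$, by (8) and (9). Let $\tau_k$ be the expected cost of $\mathrm{Sign}(k)$. Since $\pi_k$ decreases, step 2 costs at most $2\sum_k\pi_k\tau_k$.

At coarse levels, (a) gives $\pi_k\tau_k\le C/V_k$, which is summed by (8). At fine levels, (a)–(c) and $a_k^2\le C(k+V_k)$ give
$$\pi_k\tau_k\le\frac{Ca_k^2}{V_kx_k}\le\frac C{x_k}\Big(1+\sum_{j=2}^k\frac1{V_j}\Big)\le\frac{C\,(W(\delta)+\log_2x_k)}{x_k}.$$
These terms also sum to at most $CW(\delta)$. ∎

### B.3 Proof of Theorem 4.1

We use three lemmas. The first is a sequential form of a classical differentiability argument (Ibragimov and Has'minskii, 1981).

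**Lemma B.1.** *Let $E$ be a set of full-support laws. Suppose that $(N,T)$ stops almost surely and has $\mathbb E_qT^2\le m$ for all $q\in E$. If $p\in E$ and $\mathbb E_pN<\infty$, there is a vector $b$ such that*
$$\mathbb E_qT=\mathbb E_pT+b\cdot(q-p)+o(\|q-p\|)\qquad\text{as } q\to p\text{ in }E .$$

*Proof.* Put $d=q-p$, $L_n=\prod_{i\le n}q(X_i)/p(X_i)$ and $S_n(x)=\sum_{i\le n}(\mathbf 1\{X_i=x\}/p_x-1)$. Then $\mathbb E_p\|S_N\|^2<\infty$ and $\mathbb E_pL_N=1$. Let $\psi(L)=L-1-\log L$, so that $\psi(L)\ge(\sqrt L-1)^2$. Wald's two identities give
$$\mathbb E_p\psi(L_N)=\mathbb E_pN\cdot\mathrm{KL}(p\|q)=\tfrac12\mathbb E_p(S_N\cdot d)^2+o(\|d\|^2).$$
For fixed $k$, we have $L_N=1+S_N\cdot d+O(\|d\|^2)$ uniformly on $\{N\le k\}$. Subtracting the contribution of that event gives
$$\mathbb E_p[\psi(L_N);N>k]=\tfrac12\mathbb E_p[(S_N\cdot d)^2;N>k]+o(\|d\|^2).$$

Now split $\mathbb E_qT-\mathbb E_pT=\mathbb E_p[T(L_N-1)]$ over the same two events. The part on $\{N\le k\}$ equals $\mathbb E_p[TS_N;N\le k]\cdot d+O(\|d\|^2)$. By Cauchy–Schwarz, the square of the other part is at most $4m\,\mathbb E_p[\psi(L_N);N>k]$. Divide by $\|d\|$, let $q\to p$, and then let $k\to\infty$. This proves the claim with $b=\mathbb E_p[TS_N]$. ∎

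**Lemma B.2.** *Let $E$ be a nonempty set of full-support laws. Suppose that procedures $(N_j,T_j)$ satisfy $\mathbb E_pN_j\le m$, $\mathbb E_pT_j^2\le m$ and $\mathbb E_pT_j\to F(p)$ for all $p\in E$. Then some procedure satisfies the same bounds and has mean $F(p)$ for all $p\in E$.*

*Proof.* For a finite word $w$, let $p^w$ be its probability under $p$. Let $a_j(w)$ be the probability that procedure $j$, when fed $w$, stops exactly at its end. Let $u_j(w)$ be $\sqrt{a_j(w)}$ times its conditional mean output on that event. For $p\in E$,
$$\sum_wa_jp^w=1,\qquad\sum_w\sqrt{a_j}\,u_jp^w=\mathbb E_pT_j,\qquad\sum_w|w|a_jp^w\le m,\qquad\sum_wu_j^2p^w\le m.$$
Along a subsequence, $a_j\to a$ and $u_j\to u$ pointwise. Words longer than $k$ contribute at most $m/k$ to the first sum, and at most $m/\sqrt k$ in absolute value to the second. Both identities therefore pass to the limit. The inequalities do so by Fatou's lemma.

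The sum of $a$ over the prefixes of any sequence is at most one. Draw $U$ uniformly on $(0,1)$, stop at the first prefix $w$ where this running sum reaches $U$, and output $u(w)/\sqrt{a(w)}$. This procedure has the required properties. ∎

**Lemma B.3.** *Under (6), rounded MLMC with $r\in(1/2,1)$ is an estimator, and it is affordable at every $p\in\bigcup_jE_j$.*

*Proof.* By (3) and (6), $|F_k(q)-\rho_q(v)|\le C\|v\|_\infty2^{-k/4}$. Hence (5) is unbiased at every law.

Let $j$ be the smallest index with $p\in E_j$. The law $p$ has positive distance from $E_1,\ldots,E_{j-1}$. For large $k$, if both half-sample laws are within $2^{-(k+1)/4}$ of $p$, then all three terms of $\Delta_k$ use the linear function $b_j(v)\cdot q$. In that case $\Delta_k=0$. By Hoeffding's inequality,
$$\mathbb E_p\Delta_k^2\le C\|v\|_\infty^2\exp(-c2^{k/2}),$$
with constants depending on $p$. This is summable against $1/\pi_k$. ∎

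*Proof of Theorem 4.1.* For part 1, restrict to a face of the simplex. It then suffices to treat full-support laws with $|\mathcal X|\ge3$. For an integer $m$, let $E$ be the set of such laws with $\mathbb E_pN_v\le m$ and $\mathbb E_pT_v^2\le m(1+\|v\|_\infty^2)$ for all $v$. We show that $E$ is countable.

Let $\rho^\infty$ be the UBSR with loss $\ell_\infty(z)=\overline\lambda z^+-\underline\lambda z^-$. As $R\to\infty$, $\ell(Rz)/R\to\ell_\infty(z)$ locally uniformly. The lower slope bound then gives $\rho_p(Rv)/R\to\rho_p^\infty(v)$. Apply Lemma B.2 to $(N_{Rv},T_{Rv}/R)$, $R=1,2,\ldots$, and then apply Lemma B.1. For every $v$, the map $q\mapsto\rho_q^\infty(v)$ is thus differentiable relative to $E$ at each point of $E$.

Fix $p\in E$ and states $x\ne y$. Let $w=p_ye_x-p_xe_y$, where $e_x$ is a coordinate vector, and let $v=\ell_\infty^{-1}(w)$ coordinatewise. Then $\rho_p^\infty(v)=0$, and $v$ vanishes at a third state. The function $z\mapsto-\mathbb E_p\ell_\infty(v(X)-z)$ therefore has right slope $\alpha_1$ and left slope $\alpha_2>\alpha_1>0$ at zero. Expanding the root equation gives
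$$\rho^\infty_{p+d}(v)=\frac{(w\cdot d)^+}{\alpha_1}-\frac{(w\cdot d)^-}{\alpha_2}+o(\|d\|).$$

Let $\mathcal D$ be the compact, possibly empty, set of limit points of $(q-p)/\|q-p\|$ as $q\to p$ in $E\setminus\{p\}$. Relative differentiability implies that $d\mapsto|w\cdot d|$ agrees on $\mathcal D$ with a linear function.

Suppose that $0=\sum_it_id_i$ with $t_i>0$ and $d_i\in\mathcal D$. Then $\sum_it_i|w\cdot d_i|=0$ for every choice of $x,y$, so each $d_i$ is proportional to $p$. Its coordinates sum to zero, so $d_i=0$, contradicting $\|d_i\|=1$. Thus $0\notin\operatorname{conv}\mathcal D$.

By separation, some rational vector $u$ satisfies $u\cdot d>0$ on $\mathcal D$. Hence $p$ is the unique minimizer of $u\cdot q$ over $E\cap B$, for some ball $B$ with rational center and radius. The pair $(u,B)$ determines $p$, so $E$ is countable.

For part 2, define $E$ using the weaker cost condition. Here $\rho=\rho^\infty$, so Lemma B.1 applies directly and the same argument goes through. For part 3, apply Lemma B.3 with $E_j=\{p^j\}$ and $b_j(v)=\rho_{p^j}(v)\mathbf 1$. ∎

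### B.4 Proof of Theorem 4.2

Let $G(z)=\mathbb E_p\ell(v(X)-z)$. This function is convex, has slopes in $[-\overline\lambda,-\underline\lambda]$, and vanishes at $m=\rho_p(v)$.

**Upper bound.** Constant $v$ are trivial. Put $\alpha_\pm(z)=-G'(z\pm)=\mathbb E_p\ell'_\mp(v(X)-z)$ and $Z=v(X)-\zeta$. The measure $G''$ is $\overline\lambda-\underline\lambda$ times the law of $Z$, and $d(1/\alpha_+)=G''/(\alpha_+\alpha_-)$. Integrating $m-\underline v=-\int_{\underline v}^mG'/\alpha_+$ by parts gives
$$m=\underline v+\frac{G(\underline v)}{\alpha_+(\underline v)}+(\overline\lambda-\underline\lambda)\,\mathbb E\Big[\mathbf 1\{\underline v<Z\le\overline v\}\frac{G(Z)^+}{\alpha_+(Z)\alpha_-(Z)}\Big].$$
Draw $Z$, and estimate each required factor from independent samples as follows.

- For $G(\underline v)$, use one sample.
- For $1/\alpha_\pm(z)$, draw samples and accept each with probability $\ell'_\mp(v(X)-z)/\overline\lambda$. The number of draws up to the first acceptance is geometric with parameter at least $\underline\lambda/\overline\lambda$. Divided by $\overline\lambda$, it is unbiased.
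- For $G(Z)^+$, apply Algorithm 1 with $V\equiv1$ to $\ell(v(X)-Z)/(\overline\lambda\|v\|_{sp})$, and rescale. The mean of this input has modulus at least $\underline\lambda|Z-m|/(\overline\lambda\|v\|_{sp})$.

Conditional independence and Theorem 3.2 give unbiasedness, the bound $\mathbb E_p(T_v-\underline v)^2\le C\|v\|_{sp}^2$, and the stated cost. If $\ell'$ is Lipschitz, then $Z$ has a density bounded in terms of $\ell$ alone. Thus $\mathbb E\log^+(1/|Z-m|)\le C$, which gives the logarithmic bound.

**Lower bound.** Pick three states $1,2,3$. Let $v_1=R$, $v_2=-R'$, and $v=0$ elsewhere, where $p_1\ell(R)+p_2\ell(-R')=0$. Then $R'\asymp R$ and $G(0)=0$.

Take $d=\varepsilon(e_1-e_2)$, with $\varepsilon$ small enough that $|d|\le p$ and every $p_h$ lies in the given neighborhood. For $h>0$, the roots $m_\pm=\rho_{p_{\pm h}}(v)$ satisfy
$$G(m_\pm)=\mp h\varepsilon J(m_\pm),\qquad J(z)=\ell(R-z)-\ell(-R'-z).$$
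The function $J$ is $\overline\lambda$-Lipschitz, and $J\asymp R$ everywhere. Hence $m_+\asymp-m_-\asymp hR$ and $G(m_+)+G(m_-)=O(h^2R)$.

By convexity and $\overline\lambda>\underline\lambda$, we have
$$G(z)+G(-z)\ge p_3\big(\ell(z)+\ell(-z)\big)\ge cz$$
for all $z$ above a constant. Therefore, for some $h_0>0$ independent of $R$ and all $h\in[C/R,h_0]$,
$$G(-m_+)-G(m_-)\ge cm_+-O(h^2R)\ge c'hR.$$
Since $G$ is decreasing and $\overline\lambda$-Lipschitz, $m_++m_-\ge c'hR/\overline\lambda$. Apply Theorem 3.1 with $\kappa=0$ and $M\le CR^2$. It gives $\mathbb E_pN_v\ge c\int_{C/R}^{h_0}dh/h$, and $\|v\|_\infty\asymp R$. ∎

### B.5 Proof of Theorem 4.3

Suppose that, at a given $p$, every $v$ admits an affine function $\Lambda_v$ such that

$$|\rho_q(v)-\Lambda_v(q)|\le C(1+\|v\|_{sp})\|q-p\|_1^{1+\theta}\qquad\text{for all }q. \tag{10}$$

The affine part cancels in $\Delta_k$, so $\mathbb E_p\Delta_k^2\le C(1+\|v\|_{sp})^22^{-k(1+\theta)}$. Standard MLMC is then affordable at $p$ for $1/2<r<1-2^{-1-\theta}$.

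**Part 1.** For almost every $p$, the monotone function $\phi$ is differentiable at every $t=p(S)$ with $\emptyset\ne S\subsetneq\mathcal X$. Since $\phi$ is also bounded, at each such $t$ we have
$$|\Phi(t')-\Phi(t)-\phi(t)(t'-t)|\le C(t'-t)^2\qquad\text{for all }t'\in[0,1].$$
Formula (1) gives (10) with $\theta=1$.

**Part 2.** If $\underline\lambda=1$ or $\overline\lambda=1$, then (2) is linear in $p$. Assume therefore that $\underline\lambda<1<\overline\lambda$.

For dyadic $h\le1$, let $\mathcal G_h=h^\theta\mathbb Z\cap[-h^{-\theta},h^{-\theta}]$. Consider the vectors $\sigma$ with coordinates in $\ell'_+(\mathcal G_h)-1$ and $\|\sigma\|_\infty\ge\sqrt h/2$. Let $\mathcal Z_h$ be the union, over these vectors, of the slabs $\{p:|p\cdot\sigma|\le h^{3/4}\}$.

For small $h$, a nonempty slab has $\|\sigma\|_{sp}\ge\sqrt h/4$, and hence measure $O(h^{1/4})$. There are $O(h^{-2\theta|\mathcal X|})=O(h^{-2/9})$ slabs, so the measures of the sets $\mathcal Z_h$ are summable. By Borel–Cantelli, almost every $p$ has the following properties:

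- it has full support;
- it lies in only finitely many $\mathcal Z_h$;
- $p\cdot\sigma\ne0$ for all $\sigma\in\{\underline\lambda-1,\overline\lambda-1\}^{\mathcal X}$.

Fix such a $p$. Define $\Lambda_v(q)$ by replacing $(q\cdot w_\xi)^+$ in (2) with $(q\cdot w_\xi)\mathbf 1\{p\cdot w_\xi>0\}$. It suffices to prove (10) when $h/2<\|q-p\|_1\le h$, with $h$ dyadic and small depending only on $p$ and $\ell$.

The two integrands differ by at most $h\|w_\xi\|_\infty$, and they differ only on
$$I=\{\xi\in[\underline v,\overline v]:|p\cdot w_\xi|\le\overline\lambda h\}.$$
Every coordinate of $w_\xi$ is nonincreasing in $\xi$. Hence $I$ is an interval, on which each coordinate varies by at most $2\overline\lambda h/\min p\le h^{3/4}/2$.

If $\|w_\xi\|_\infty\le\sqrt h$ throughout $I$, the error is at most $\|v\|_{sp}h^{3/2}$. Otherwise, fix $\xi\in I$ with $\|w_\xi\|_\infty>\sqrt h$. We show that $|I|\le C(1+\|v\|_{sp})h^\theta$, which gives (10).

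- *Case $\|v\|_{sp}\le h^{-\theta}$.* If $|I|>h^\theta$, each interval $v_x-I$ contains a point of $\mathcal G_h$. These points define a vector $\sigma$ within $h^{3/4}/2$ of $w_\xi$. Then $p\in\mathcal Z_h$, which is excluded for small $h$.
- *Case $\|v\|_{sp}>h^{-\theta}$.* If $|I|>2K$, each interval $v_x-I$ contains a point of modulus at least $K$. For large $K$ and small $h$, this puts $w_\xi$ arbitrarily close to $\{\underline\lambda-1,\overline\lambda-1\}^{\mathcal X}$. By the third property of $p$, this contradicts $|p\cdot w_\xi|\le\overline\lambda h$. Thus $|I|\le2K\le2K\|v\|_{sp}h^\theta$ for some $K=K(p,\ell)$.

**Part 3.** In the spectral case, cut the simplex by the hyperplanes $p(S)=u$, where $u$ is a jump of $\phi$. In the OCE case, cut it by the hyperplanes $p\cdot\sigma=1$, where the coordinates of $\sigma$ are slopes of $\ell$. Both families are finite and independent of $v$. By (1) or (2), the closed cells satisfy (6). They cover the simplex, so Lemma B.3 applies.

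**Part 4.** Take $v=\mathbf 1-e_x$, so that $\rho_p(v)=1-\Phi(p_x)$. Both $\mathbb E_pN_v$ and $\mathbb E_pT_v^2$ are sums of monomials in $p$ with coefficients in $[0,\infty]$, so they are lower semicontinuous. The set of full-support laws where both are at most $m$ is therefore relatively closed. By Lemma B.1, $\Phi(p_x)$ is differentiable on its interior. Since the jumps of $\phi$ are dense, this interior is empty. The union over $m$, together with the boundary of the simplex, is meagre. ∎

### B.6 Proof of Theorem 4.4

**Part 1.** We may assume $d\phi\ne0$. Substitute $\Phi(t)=\phi(0+)t+\int(t-u)^+d\phi(u)$ into (1). Draw $z$ uniformly on $[\underline v,\overline v]$, and draw $u$ from the normalized measure $d\phi$. Estimate $t=p(v\le z)$ with one sample. Estimate $(t-u)^+$ by applying Algorithm 1 to $\mathbf 1\{v(X)\le z\}-u$.

Choose $V(h)=\sqrt{\log(\mathrm e/h)}$, for which $W\le2V$. The hypothesis excludes atoms of $d\phi$, so $t\ne u$ almost surely. By Theorem 3.2, both $\mathbb E_pN_v$ and $\mathbb E_p(T_v-\overline v)^2/\|v\|_{sp}^2$ are at most
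$$C\Big(1+\sup_t\int V(|t-u|)\,d\phi(u)\Big),$$
where $C$ depends only on $\phi$. Unbiasedness follows from Fubini's theorem.

**Part 2.** Take $v=\mathbf 1-e_x$, a full-support $p$ with $p_x=t$, and a direction $d$ with $d_x=\varepsilon>0$. Since $\phi$ is monotone,
$$g(0)-g(h)=\frac12\int_0^{\varepsilon h}\big(\phi(t+u)-\phi(t-u)\big)du\ge\frac{\varepsilon h}4\big(\phi(t+\varepsilon h/2)-\phi(t-\varepsilon h/2)\big).$$
Theorem 3.1, with $\kappa=0$ and $M$ bounded, gives the claim.

**The exponent.** If $\phi$ has modulus $O(\log^{-\beta}(1/h))$, then $d\phi$ gives mass $O(k^{-\beta})$ to intervals of radius $2^{-k}$. Summation by parts bounds the integral in part 1 by $C+C\sum_kk^{-1/2-\beta}$, which is finite for $\beta>1/2$.

For $\beta\le1/2$, consider the spectrum
$$\phi(u)=1+\tfrac12\operatorname{sgn}(u-\tfrac12)\,\log^{-1/2}\big(\mathrm e/|u-\tfrac12|\big).$$
It satisfies Assumption 2.1. It has the required modulus because $z\mapsto\log^{-1/2}(\mathrm e/z)$ is concave on $[0,1/2]$. At $t=1/2$, the integral in part 2 is $\int_0dh/(h\log(\mathrm e/h))=\infty$, so no estimator is uniformly affordable. ∎
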